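\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\db}{\mathbf{d}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\xib}{\boldsymbol{\xi}}

\begin{document}

\title{Worst-Case Optimal\\ Reduced-Dimension Multiuser Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many correlators reduced-dimension multiuser detection (RD-MUD) needs when one fixed front-end must be reliable for every choice of at most $K$ active users out of $N$ and every choice of their symbols. The guarantee of Xie, Eldar and Goldsmith has this form, but its coherence condition requires on the order of $K^2$ correlators however weak the noise. We first give a layered front-end and a multistage detector that attain the same error bound with $O(1+K\log N/\log(1+\rho))$ correlators and nearly linear complexity, where $\rho$ is the total signal-to-noise ratio (SNR) per dimension. We then show that, as $\rho\to\infty$, a minimum-distance detector needs only $(2+o(1))K\log(N/K)/\log\rho$ correlators if $K=N^{o(1)}$ or $\rho\le K$. For $K\le N^{1-\gamma}$, comparable gains and well-conditioned signatures, the first count is optimal up to a constant factor and the second is optimal including the constant. In the latter regimes, protecting the worst activity pattern costs asymptotically no more than protecting a random one.
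\end{abstract}

\section{Introduction}\label{sec:intro}

A conventional receiver for multiuser detection \cite{verdu} devotes an analog correlator to each of $N$ users, even if only $K\ll N$ of them transmit. Xie, Eldar and Goldsmith \cite{XEG,XEGj} proposed RD-MUD, which uses $M<N$ correlators specified by an $M\times N$ matrix $\A$. Their main theorem bounds the error probability of a decorrelating detector and of a decision-feedback detector when $\A$ has small coherence. The theorem is a worst-case statement: the front-end is fixed, the symbol vector is arbitrary, and only the noise is random. This suits a receiver with no control over which users become active. However, the coherence condition forces $M$ to grow quadratically in $K$.

The dependence on $K$ can be improved with tools from compressed sensing. Aeron, Saligrama and Zhao \cite{ASZ} prove worst-case support recovery from $O(K\log(N/K))$ Gaussian measurements, and restricted isometries \cite{CRT} and expanders \cite{BGIKS,IR} give efficient uniform recovery at the same order. Such results transfer to RD-MUD once noise folding \cite{AE} is accounted for, but their measurement counts do not fall below this order as the SNR grows. Algebraic schemes \cite{LH,OP} are uniform and do benefit from high SNR. They decode a modulo sum of dense codewords at a rate set by the SNR of a single user, which is about $\rho/K$ here, so they do not reach the range $\rho\ll K$.

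More is known when the error is averaged over the active set or over the matrix. Efficient detectors are analyzed in \cite{FRG,CXC}, sharp constants for related models are found in \cite{JKR,CCG,RXZ}, and spatial coupling attains information-theoretic limits efficiently \cite{DJM,RHV}. These results allow a given front-end to fail on some activity patterns. Such patterns cannot be expurgated like bad codewords, and for multiple-access channels the maximal and average error criteria can give different capacities \cite{Dueck}.

We keep the model, the worst-case criterion and the error bound of \cite{XEG}, and redesign the front-end and the detector. Our first result replaces coherence by expansion and packs about $\log\rho$ sparse measurements into each correlator. It gives the optimal order of $M$ at both low and high SNR with a low-complexity detector. Our second result gives the optimal constant at high SNR, using exhaustive search. To our knowledge neither was previously known under the worst-case criterion.

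Several ingredients are borrowed. The voting rule adapts expander decoding \cite{SS,IR}, run as a multistage detector \cite{VA}, and storing several counts in the digits of one measurement is familiar from coin weighing \cite{Lind}. The second result uses Bose--Chowla sets \cite{BC}, the linear-independence argument of Zyablov and Pinsker \cite{ZP}, and an inequality of Hal\'asz type \cite{Hal,FJZ}. The matching lower bound is the standard Fano argument.

Sections \ref{sec:model} and \ref{sec:fe} describe the model and the front-end, and Section \ref{sec:det} defines the detectors and matrices. The guarantees are stated in Section \ref{sec:perf} and illustrated in Section \ref{sec:ex}. Section \ref{sec:con} concludes, and the appendices contain the proofs.

\section{System Model}\label{sec:model}

User $n$ has a unit-energy signature $s_n(t)$ and a nonzero real gain $r_n$ known to the receiver. The signatures have an invertible Gram matrix $\G$. The receiver observes
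\begin{equation}
y(t)=\sum_{n=1}^N r_nb_ns_n(t)+w(t),
\end{equation}
where $w(t)$ is white Gaussian noise of level $\sigma^2>0$. The symbol vector $\bb$ lies in
\[
\mathcal B=\{\bb\in\{-1,0,1\}^N:\|\bb\|_0\le K\},
\]
where $\|\cdot\|_0$ counts nonzero entries. Only the upper bound $K\ge1$ on the number of active users has to be known.

Let $\R=\mathrm{diag}(r_1,\dots,r_N)$, and let $r_{\min}$ and $r_{\max}$ be the smallest and largest of the $|r_n|$. Define
\begin{equation}
\rho=\frac{Kr_{\min}^2}{N\sigma^2\lambda_{\max}(\G^{-1})},\quad
\bar\rho=\frac{Kr_{\max}^2\lambda_{\max}(\G)}{N\sigma^2}.
\end{equation}
Then $\rho\le\bar\rho$. For orthogonal signatures and equal gains, both equal the energy of $K$ users divided by the noise energy in the span of the signatures. Logarithms are natural, and $\|\cdot\|$ is the Euclidean or spectral norm.

\section{RD-MUD Front-End}\label{sec:fe}

As in \cite{XEG}, branch $m$ correlates $y(t)$ with $\sum_n[\A\G^{-1}]_{mn}s_n(t)$. The outputs form the vector
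\begin{equation}
\yb=\A\R\bb+\wb,\quad \wb\sim\mathcal N(0,\sigma^2\A\G^{-1}\A^\top).\label{model}
\end{equation}
We take $\A$ real, so a complex correlator counts as two, and we do not normalize its columns. Write $\B=\A\R$. Since the gains are known, any $\B$ can be realized by setting $\A=\B\R^{-1}$, and
\begin{equation}
\mathrm{Cov}(\wb)\preceq \frac{K}{N\rho}\|\B\|^2\,\I.\label{cov}
\end{equation}

The \emph{layered front-end} with $L$ layers is built from a matrix $\Hb\in\{-1,0,1\}^{ML\times N}$ with exactly $D$ nonzero entries in each column. We call the rows of $\Hb$ \emph{counters} and index them by $j=(m,\ell)$, with $1\le m\le M$ and $0\le\ell<L$. The counters of user $n$ are those with $H_{jn}\ne0$. We set
\begin{equation}
\A=\Pb\Hb\R^{-1},\qquad [\Pb\mathbf c]_m=\sum_{\ell=0}^{L-1}7^\ell c_{(m,\ell)}.\label{layered}
\end{equation}
Each correlator thus carries $L$ counters as digits in base seven. A counter shared by several active users may overflow into the digits above it.

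We call $\Hb$ \emph{expanding} if, for every $u\le2K$, any $u$ users together have at least $\frac{39}{40}Du$ distinct counters. This relaxes a coherence condition: by inclusion--exclusion, it holds whenever any two users share at most $\mu D$ counters and $(2K-1)\mu\le1/20$.

\section{RD-MUD Detectors}\label{sec:det}

\subsection{Reduced-dimension multistage (RDMS) detector}

This detector is used with (\ref{layered}). It rounds $\yb$ to the nearest integer vector $\bar\yb$ and starts from $\bb^{(0)}=\mathbf 0$. Stage $k=0,1,\dots,\lfloor\log_2K\rfloor$ has three steps.
\begin{enumerate}
\item Form the residual $\vb=\bar\yb-\Pb\Hb\bb^{(k)}$.
\item For each $m$, find the unique digits $z_{(m,\ell)}\in\{-3,\dots,3\}$ with $v_m\equiv\sum_\ell7^\ell z_{(m,\ell)}\pmod{7^L}$.
\item Each counter $j$ of user $n$ casts the vote $H_{jn}z_j$. If more than $D/2$ of these votes have the same value $x$, and $b^{(k)}_n+x\in\{-1,0,1\}$, set $b_n^{(k+1)}=b_n^{(k)}+x$. Otherwise set $b_n^{(k+1)}=b_n^{(k)}$.
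\end{enumerate}
The last iterate is the decision $\hat\bb$. A stage takes $O(ND+ML)$ operations on integers of $O(L+\log N)$ bits.

\subsection{Minimum-distance detector}

For any front-end, this detector returns
\begin{equation}
\hat\bb\in\arg\min_{\bb'\in\mathcal B}\|\yb-\B\bb'\|.\label{md}
\end{equation}
It is the maximum likelihood detector of \cite{XEG}, restricted to $\mathcal B$ and without noise whitening.

\subsection{Choice of $\A$}\label{sec:choice}

Each of the following matrices is drawn once and then kept fixed.

\emph{Random layered matrix.} Take $D$ groups of $Q$ counters. Each user independently selects a uniform counter and a uniform sign in each group. Pad the resulting $\Hb$ with zero rows and use (\ref{layered}) with $M=\lceil QD/L\rceil$.

\emph{Dithered Bose--Chowla matrix.} Let $q\in[N,2N]$ be prime. By \cite{BC} (trivially if $K=1$), there are integers $g_1,\dots,g_N\in[1,q^K]$ such that distinct multisets of $K$ indices give distinct sums. Put $\phi_n=g_n+3Kq^K$. Draw $\xib$ uniformly from $[0,1]^M$, and let $f_{mn}$ be the fractional part of $\phi_n\xi_m$. Given $\xib$, draw independently
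\[
X_{mn}=\begin{cases}f_{mn}&\text{with probability }1-f_{mn},\\ f_{mn}-1&\text{with probability }f_{mn}.\end{cases}
\]
Set $\B=\X+\mathbf S$, where $\mathbf S$ is an independent matrix of independent uniform signs.

\emph{Gaussian matrix.} The entries of $\A$ are independent $\mathcal N(0,r_{\min}^{-2})$ variables. The scale has no effect on (\ref{md}), so this choice needs no knowledge of the gains.

\section{Performance of RD-MUD}\label{sec:perf}

For a fixed front-end and detector, we measure performance by
\begin{equation}
P_e=\max_{\bb\in\mathcal B}P(\hat\bb\ne\bb),
\end{equation}
where the probability is over the noise alone. This counts errors in both the active set and the symbols.

We first record what Theorem 1 of \cite{XEG} requires. For a matrix with unit columns $\ab_n$ and coherence $\mu$, it bounds the error probability by
\begin{equation}
N^{-\alpha}[\pi(1+\alpha)\log N]^{-1/2}.\label{target}
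\end{equation}
The weaker of its two conditions is $r_{\min}(1-(2K-1)\mu)\ge2\tau$, where
\[
\tau^2=2(1+\alpha)\sigma^2\lambda_{\max}(\G^{-1})\log N\,\max_n\|\A^H\ab_n\|^2 .
\]
For $M\le N/2$ the Welch bound gives $\mu^2\ge1/(2M)$. Also $\sum_n\|\A^H\ab_n\|^2=\mathrm{tr}[(\A\A^H)^2]\ge N^2/M$. Hence, whatever the matrix, that condition implies
\begin{equation}
M\ge\max\Big\{\frac{(2K-1)^2}{2},\ \frac{8(1+\alpha)K\log N}{\rho}\Big\}.\label{old}
\end{equation}

Our first result is a deterministic condition for the layered front-end.

\begin{thm}\label{thm1}
Let $\A$ be given by (\ref{layered}) with $\Hb$ expanding. If
\begin{equation}
r_{\min}\ge10^L\sigma\sqrt{\lambda_{\max}(\G^{-1})}\,\|\Hb\|,\label{cond}
\end{equation}
then the RDMS detector has $P_e\le Ne^{-D}$.
\end{thm}

The proof is in Appendix \ref{app1}. Its main point is that overflow need not be prevented. Expansion bounds the total number of carries in proportion to the number of users still in error, and so each stage halves that number. The base can therefore be a constant independent of $K$, and every additional 20 dB allows one more layer.

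\begin{corollary}\label{cor1}
Let $N\ge2$, $\alpha>0$ and
\begin{gather*}
D=\lceil80(1+\alpha)\log N\rceil,\quad Q=\Big\lceil\frac{3600K}{\min\{1,\rho\}}\Big\rceil,\\
L=\min\big\{QD,\max\{1,\lfloor\log_{100}\rho\rfloor\}\big\}.
\end{gather*}
Suppose $QD\le N$. The random layered matrix has
\begin{equation}
M\le1+C(1+\alpha)\frac{K\log N}{\log(1+\rho)}\label{order}
\end{equation}
for an absolute constant $C$. With probability at least $1-2/N$ over the matrix, the $P_e$ of the RDMS detector is at most (\ref{target}).
\end{corollary}

Compared with (\ref{old}), the quadratic term has disappeared, and $M$ keeps falling as $\rho$ grows. If $\rho\ge N^c$ for a fixed $c>0$, then $O(K)$ correlators suffice. For fixed $\alpha$, detection takes $O(\log N\log 2K)$ operations per user. The detector uses only $\bar\yb$ modulo $7^L$, which for $\rho\ge1$ is $O(K\log N)$ bits in total. For $\rho\le1$ the assumption $QD\le N$ just says that $M\le N$.

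Our second result identifies the constant at high SNR.

\begin{thm}\label{thm2}
For all $\epsilon,\gamma\in(0,1)$ and $\alpha>0$ there is an $n_0$ with the following property. Let $N\ge n_0$, $\rho\ge n_0$, $K\le N^{1-\gamma}$ and $M\le N$. Suppose that either

(i) the dithered Bose--Chowla matrix is used and
\[
M\ge(2+\epsilon)\frac{K\log N}{\log\rho},\quad\text{or}
\]

(ii) the Gaussian matrix is used and
\[
M\ge(2+\epsilon)\frac{K\log(N/K)}{\log\min\{\rho,\sqrt{\rho K}\}}.
\]
Then, with probability at least $1-N^{-\epsilon\gamma/40}$ over the matrix, the minimum-distance detector has $P_e\le N^{-\alpha}$.
\end{thm}

Since $\alpha$ is arbitrary, the bound (\ref{target}) follows as well. The proof is in Appendix \ref{app3}. Keeping all points $\B\bb$ further apart than the length of the noise, by a union bound over pairs, would give the constant $4$. We instead allow competitors within that distance and show that, for every $\bb$, they form boundedly many clusters. A much smaller minimum distance then suffices. The Bose--Chowla labels supply it at any high SNR, and randomness alone supplies it when $\rho\le K$.

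In the other direction, every front-end and detector satisfy
\begin{equation}
M\log(1+\bar\rho)\ge2(1-P_e)K\log(2N/K)-2\log2.\label{fano}
\end{equation}
This remains true if exactly $K$ users are active and $P_e$ is replaced by the average error probability. Bounds of this kind are standard \cite{ASZ}; a proof is included in Appendix \ref{app4}.

\begin{corollary}\label{cor2}
Fix $\alpha>0$ and $\gamma\in(0,1)$, and let $M^*$ be the least $M$ for which some front-end and detector achieve $P_e\le N^{-\alpha}$. Let $N\to\infty$ with $K\le N^{1-\gamma}$ and $\bar\rho/\rho$ bounded.

(a) If $QD\le N$ in Corollary \ref{cor1}, then
\[
M^*=\Theta\Big(1+\frac{K\log N}{\log(1+\rho)}\Big),
\]
and the RDMS detector attains this order.

(b) Suppose $\rho\to\infty$ and $\log\rho=o(K\log N)$. If $K=N^{o(1)}$ or $\rho\le K$, then
\[
M^*=(2+o(1))\frac{K\log(N/K)}{\log\rho}.
\]
Without the last assumption, the factor lies between $2-o(1)$ and $4+o(1)$.
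\end{corollary}

\section{Numerical Examples}\label{sec:ex}

The following examples evaluate the bounds for large $N$; they are not simulations. We take $\G=\I$ and equal gains $r$.

Let $K=N^{1/4}$ and $r^2/\sigma^2=N^{7/8}$, so that $\rho=N^{1/8}$. By (\ref{old}), the coherence condition needs at least about $2K^2$ correlators. Restricted isometry bounds give order $K\log N$. Corollary \ref{cor1} gives $O(K)$, and Corollary \ref{cor2} gives $M^*=(12+o(1))K$.

Next let $K=2$ and $\rho=N^{1/10}$. For all large $N$, inequality (\ref{fano}) and Theorem \ref{thm2}(i) show that $M^*$ is $40$ or $41$. The bound for the Gaussian matrix asks for $81$ correlators.

\section{Conclusions}\label{sec:con}

For comparable gains and well-conditioned signatures, worst-case RD-MUD needs on the order of $K\log N/\log(1+\rho)$ correlators, and a multistage detector attains this order. At high SNR the Fano bound is attained with its exact constant when $K=N^{o(1)}$ or $\rho\le K$.

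These gains come from new front-ends and detectors; we make no new claim about the detectors of \cite{XEG} on an arbitrary incoherent matrix. The layered and Bose--Chowla front-ends must be retuned when the gains change, and the constant in (\ref{order}) is large and has not been optimized. We leave open the exact constant at bounded SNR, the exact constant when $K$ is a power of $N$ and $\rho$ is a larger power, and whether an efficient detector can attain the constant $2$ in general.

\appendices

\section{Proof of Theorem \ref{thm1}}\label{app1}

If $\vb\in\mathbb R^k$ is centered Gaussian with covariance at most $\omega^2\I$, then $\mathbb Ee^{\|\vb\|^2/(4\omega^2)}\le2^{k/2}$. Therefore
\begin{equation}
P(\|\vb\|^2\ge x)\le2^{k/2}e^{-x/(4\omega^2)}.\label{tail}
\end{equation}

\emph{Noise.} We have $\|\Pb\|^2\le49^L/48$. By (\ref{cov}) and (\ref{cond}), $\mathrm{Cov}(\wb)\preceq\omega^2\I$ with $\omega^2=2^{-L}/48\le1/(96L)$. Call correlator $m$ \emph{quiet} if $|w_m|<1/2$, and \emph{noisy} otherwise.

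The counters of a user lie in at most $D$ correlators. If more than $D/4$ of its counters lie in noisy correlators, then more than $D/(4L)$ of these correlators are noisy, and their noise energy exceeds $D/(16L)$. By (\ref{tail}) this has probability at most $2^{D/2}e^{-3D/2}\le e^{-D}$. So, with probability at least $1-Ne^{-D}$, every user has at most $D/4$ counters in noisy correlators. We show that on this event the detector is correct for every $\bb\in\mathcal B$.

\emph{Shared counters.} For a set $U$ of at most $2K$ users, let $u_j(U)$ be the number of its members that have counter $j$. Expansion gives
\begin{equation}
\sum_j(u_j(U)-1)_+\le\frac{D|U|}{40}.\label{excess}
\end{equation}
Since $u\le2(u-1)$ for $u\ge2$, it follows that
\begin{equation}
\sum_{j:\,u_j(U)\ge2}u_j(U)\le\frac{D|U|}{20}.\label{shared}
\end{equation}

\emph{Carries.} Let $\db=\bb-\bb^{(k)}$ have support $E$ with $|E|\le K$, and put $\mathbf c=\Hb\db$. Since $|d_n|\le2$,
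\[
e_j:=(|c_j|-2)_+\le2(u_j(E)-1)_+ .
\]
Consider a quiet correlator and drop its index $m$. Its residual is exactly $\sum_\ell7^\ell c_\ell$, so its digits satisfy
\[
c_\ell+\kappa_\ell=z_\ell+7\kappa_{\ell+1},\qquad\kappa_0=0,
\]
with integer carries $\kappa_\ell$. Put $x=e_\ell+|\kappa_\ell|$. Then $|\kappa_{\ell+1}|\le\lfloor(x+5)/7\rfloor\le x/2$, because the floor vanishes for $x\le1$ and $(x+5)/7\le x/2$ for $x\ge2$. Summing over $\ell$ gives $\sum_\ell|\kappa_\ell|\le\sum_\ell e_\ell$. By (\ref{excess}), at most $D|E|/20$ counters in quiet correlators receive a nonzero carry.

\emph{Halving.} Suppose more than $|E|/2$ users are in error after this stage. Choose a set $F$ of $f=\lfloor|E|/2\rfloor+1$ of them, and let $U=E\cup F$. Then $|E|<2f$, $|U|<3f$ and $|U|\le2K$. Each $n\in F$ has at least $D/2$ votes different from $d_n$. At least $D/4$ of these wrong votes come from quiet correlators.

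Suppose counter $j$ of user $n\in F$ lies in a quiet correlator, has $u_j(U)=1$, and receives no carry. Then $z_j=c_j=H_{jn}d_n$, and the vote equals $d_n$. Thus each of the wrong votes just counted comes either from a counter with $u_j(U)\ge2$, or from a counter with $u_j(U)=1$ that receives a carry. A counter of the second kind votes for only one member of $F$. By (\ref{shared}) and the bound on carries,
\[
\frac{fD}{4}\le\frac{D|U|}{20}+\frac{D|E|}{20}<\frac{fD}{4},
\]
a contradiction. Each stage therefore at least halves the number of errors. There are at most $K$ initially, so none remain after $\lfloor\log_2K\rfloor+1$ stages. \hfill$\blacksquare$

\section{Proof of Corollary \ref{cor1}}\label{app2}

\emph{Expansion.} Fix $u\le2K$ users and reveal their $Du$ counters one at a time. Each repeats an earlier one with conditional probability at most $2K/Q\le1/1800$. With $i=\lceil Du/40\rceil$, the probability of at least $i$ repeats is at most
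\[
\binom{Du}{i}1800^{-i}\le\Big(\frac{40e}{1800}\Big)^i\le e^{-Du/40}\le N^{-2u}.
\]
Hence $\Hb$ fails to be expanding with probability at most $\sum_{u\ge1}N^{-u}=1/(N-1)$.

\emph{Norm.} Recall that $N/Q\ge D$. By the Chernoff bound, every counter has at most $2N/Q$ users, except with probability $Ne^{-D/3}$. Condition on such positions.

We use the following case of \cite[Thm.~3.1, Cor.~3.2]{BvH}. Suppose a matrix with $N$ columns has independent uniform signs on a fixed pattern, with at most $a$ entries per row and $D$ per column, and zeros elsewhere. Then its expected norm is at most $\frac32(\sqrt a+\sqrt D+8\sqrt{\log N})$. Here this is at most $5\sqrt{N/Q}$.

A convex 1-Lipschitz function of independent signs exceeds its mean by more than $x$ with probability at most $e^{-x^2/8}$ \cite[Thm.~6.10]{BLM}. So $\|\Hb\|\le6\sqrt{N/Q}$, except with probability $e^{-D/8}$. The three exceptional probabilities sum to less than $2/N$.

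\emph{Conclusion.} Condition (\ref{cond}) now follows from $Q\ge36\cdot100^LK/\rho$, which holds because $100^L/\rho\le100/\min\{1,\rho\}$. Theorem \ref{thm1} gives $P_e\le Ne^{-D}\le N^{-\alpha}N^{-(1+\alpha)}$. This is at most (\ref{target}), since $e^x\ge\sqrt{\pi x}$. If $L=QD$ then $M=1$. Otherwise $L\min\{1,\rho\}\ge c\log(1+\rho)$ for an absolute $c>0$, and $M\le1+QD/L$ gives (\ref{order}). \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm2}}\label{app3}

\subsection{Two lemmas}

Call $\db_1,\dots,\db_j\in\mathbb Z^N$ \emph{$\nu$-fold independent} if the matrix $[\db_1\cdots\db_j]$ has $\nu$ nonsingular $j\times j$ submatrices on pairwise disjoint sets of rows. A single nonzero vector $\db$ is $\|\db\|_0$-fold independent. The first lemma is of Hal\'asz type \cite{Hal,FJZ}.

\begin{lemma}\label{anti}
Let the columns of $\W\in\mathbb Z^{N\times J}$ be $\nu$-fold independent, $\nu\ge1$. If $\boldsymbol\zeta$ consists of independent uniform signs, then $\W^\top\boldsymbol\zeta$ takes each value with probability at most $\nu^{-J/2}$. If $\boldsymbol\zeta$ consists of independent Gaussians with variances at least one, then $\W^\top\boldsymbol\zeta$ has density at most $\nu^{-J/2}$.
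\end{lemma}

\begin{proof}
Let $\W_1,\dots,\W_\nu$ be the submatrices. For signs, Fourier inversion bounds each point probability by
\[
\int_{[0,1]^J}\prod_{i=1}^\nu\prod_{l=1}^J|\cos(2\pi[\W_i\mathbf x]_l)|\,d\mathbf x .
\]
Apply H\"older's inequality to the $\nu$ outer factors. A nonsingular integer matrix preserves the uniform measure on the torus, so the integral is at most $(\int_0^1|\cos2\pi x|^\nu dx)^J$. This is at most $\nu^{-J/2}$, by $\cos x\le e^{-x^2/2}$ for $|x|\le\pi/2$.

For Gaussians, the covariance dominates $\sum_i\W_i^\top\W_i$. Each summand has determinant at least one. By Minkowski's determinant inequality, the sum has determinant at least $\nu^J$.
\end{proof}

\begin{lemma}\label{cells}
Let $\nu\ge1$, and suppose $\mathcal L\subseteq\{0,\pm1,\pm2\}^N$ contains no $J$ vectors that are $\nu$-fold independent. Then $\mathcal L$ can be partitioned into at most $5^{J^2}$ cells, each of Hamming diameter at most $2J^J\nu$.
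\end{lemma}

\begin{proof}
Put $\nu_j=J^{J-j}\nu$. Let $j<J$ be the largest index for which $\mathcal L$ contains $\nu_j$-fold independent vectors $\db_1,\dots,\db_j$, with $j=0$ allowed.

Given $\db\in\mathcal L$, take a maximal family of row-disjoint nonsingular $(j+1)\times(j+1)$ submatrices of $[\db_1\cdots\db_j\,\db]$. It has fewer than $\nu_{j+1}$ members, so its rows form a set $T_\db$ of size less than $\nu_j$. The remaining rows have rank at most $j$.

One of the $\nu_j$ nonsingular submatrices of $[\db_1\cdots\db_j]$ avoids $T_\db$. Hence $\db=\sum_ix_i\db_i$ outside $T_\db$, where $\mathbf x$ solves a nonsingular $j\times j$ system whose matrix and right side have entries in $\{0,\pm1,\pm2\}$. (For $j=0$, $\db$ vanishes outside $T_\db$.) There are at most $5^{j^2+j}\le5^{J^2}$ possible $\mathbf x$. Two vectors $\db,\db'$ with the same $\mathbf x$ agree outside $T_\db\cup T_{\db'}$.
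\end{proof}

\subsection{Parameters}

Put $\delta=\epsilon/4$. Let $\Lambda=K\log(32N)$ in case (i) and $\Lambda=K\log(2eN/K)$ in case (ii). In both cases $|\mathcal B|\le e^\Lambda$ and $\Lambda\ge\gamma K\log(5N)$. For large $n_0$, the hypotheses give $M\log\rho\ge2(1+\delta)\Lambda$, and in case (ii) also $M\log(\rho K)\ge4(1+\delta)\Lambda$. Define
\[
\theta=\rho^{-1+\delta/4},\qquad p=(2\pi e\theta)^{M/2}.
\]
Since $(1+\delta)(1-\delta/4)\ge1+\delta/2$, for large $n_0$ we have
\begin{equation}
p\le e^{-(1+\delta/4)\Lambda}.\label{p1}
\end{equation}
In case (ii), the inequality $\log(K/\theta)\ge(1-\delta/4)\log(\rho K)$ similarly gives
\begin{equation}
pK^{-M/2}\le e^{-2(1+\delta/4)\Lambda}.\label{p2}
\end{equation}
The usual bound on the volume of a ball reads
\begin{equation}
\mathrm{vol}\{\vb\in\mathbb R^M:\|\vb\|^2\le\theta Mx\}\le p\,x^{M/2}.\label{vol}
\end{equation}
Finally, set
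\begin{gather*}
J=\lceil16/\delta\rceil,\qquad \nu=\lfloor\gamma K/(2J^J)\rfloor,\\
c_0=\gamma^2/(4J^J),\qquad\Delta^2=c_0\theta MK.
\end{gather*}

A \emph{difference} is a nonzero vector $\bb'-\bb$ with $\bb,\bb'\in\mathcal B$. It is \emph{short} if it has at most $\gamma K$ nonzero entries. There are at most $(4N+1)^{\gamma K}\le e^\Lambda$ short differences. For $\bb\in\mathcal B$, let
\[
\mathcal L(\bb)=\{\db\ne\mathbf0:\bb+\db\in\mathcal B,\ \|\B\db\|\le\Delta\}.
\]
We will establish the following four properties, in which $C_1$ is an absolute constant.
\begin{itemize}
\item[P1.] $\mathrm{Cov}(\wb)\preceq\omega^2\I$, where $\omega^2=C_1K/\rho$.
\item[P2.] $\|\B\db\|^2\ge\gamma\theta M$ for every difference $\db$.
\item[P3.] $\|\B\db\|^2\ge\theta M\|\db\|_0$ for every short difference $\db$.
\item[P4.] Every $\mathcal L(\bb)$ splits into at most $5^{J^2}$ cells of Hamming diameter at most $\gamma K$.
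\end{itemize}
If $\nu=0$, then $c_0K<\gamma$, so P2 makes every $\mathcal L(\bb)$ empty and implies P4. If $\nu\ge1$, then $c_0K\le\nu$, so the ball of radius $\Delta$ has volume at most $p\nu^{M/2}$. In that case, by Lemma \ref{cells}, P4 holds provided no $\mathcal L(\bb)$ contains $J$ vectors that are $\nu$-fold independent.

For P1 we use a standard fact \cite[Thm.~4.4.5]{Ver}. Let an $M\times N$ matrix, $M\le N$, have independent centered entries that are either standard Gaussian or bounded by $2$. Then its squared norm is at most $C_1N$, except with probability $2e^{-N}$.

\subsection{The dithered Bose--Chowla matrix}

Given $\xib$, the entries of $\B$ are independent, centered and bounded by $2$. So P1 follows from (\ref{cov}).

For a difference $\db$, put $\phi(\db)=\sum_n\phi_nd_n$. We claim that $\phi(\db)\ne0$. Since $\sum_n|d_n|\le2K$, we have $|\sum_ng_nd_n|<3Kq^K$. Thus $\phi(\db)=0$ would force $\sum_nd_n=0$ and $\sum_ng_nd_n=0$. The positive and negative parts of $\db$ would then be distinct multisets of equal size, at most $K$, with the same sum. Padding both to size $K$ with copies of one index would contradict the choice of the $g_n$.

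It follows that, for fixed $\bb$, the map $\bb'\mapsto\phi(\bb'-\bb)$ is injective on $\mathcal B$. Moreover $|\phi(\db)|\le8K^2(2N)^K$. So the values of $\phi$ on differences form a set $\Phi$ of at most $16K^2(2N)^K\le e^\Lambda$ nonzero integers.

By construction, $\B\db\in\phi(\db)\xib+\mathbb Z^M$. For an integer $k\ne0$, the vector $k\xib$ is uniform modulo $\mathbb Z^M$. The expected number of points of $k\xib+\mathbb Z^M$ in a ball therefore equals the volume of the ball. By (\ref{vol}) and a union bound over $k\in\Phi$, P2 fails with probability at most $e^\Lambda p\le e^{-\delta\Lambda/4}$.

Next fix a short difference with $\|\db\|_0=l$. Given $(\xib,\X)$, apply Lemma \ref{anti} to each row of $\mathbf S$. It shows that $\B\db$ takes each value with probability at most $l^{-M/2}$. The expected number of points of $\phi(\db)\xib+\mathbb Z^M$ with squared norm at most $\theta Ml$ is at most $pl^{M/2}$. So $P(\|\B\db\|^2\le\theta Ml)\le p$, and P3 fails with probability at most $e^{-\delta\Lambda/4}$.

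For P4, assume $\nu\ge1$. Let $Z_k$ count the points of $k\xib+\mathbb Z^M$ of norm at most $\Delta$, and let $Z=\sum_{k\in\Phi}Z_k$. Then $\mathbb EZ\le e^\Lambda p\nu^{M/2}$. By (\ref{p1}) and Markov's inequality,
\[
Z\le e^{-\delta\Lambda/8}\nu^{M/2}
\]
except with probability $e^{-\delta\Lambda/8}$. Condition on such a $\xib$ and on $\X$.

Fix $\bb$ and $\nu$-fold independent differences $\db_i=\bb_i-\bb$, $1\le i\le J$. By Lemma \ref{anti}, they all lie in $\mathcal L(\bb)$ with probability at most $\nu^{-JM/2}\prod_iZ_{\phi(\db_i)}$. By injectivity, the sum of this bound over $\bb_1,\dots,\bb_J$ is at most $(Z\nu^{-M/2})^J\le e^{-2\Lambda}$. A union bound over $\bb$ gives conditional failure probability at most $e^{-\Lambda}$.

\subsection{The Gaussian matrix}

Here $\mathrm{Cov}(\wb)\preceq\frac{K}{N\rho}\|r_{\min}\A\|^2\I$, which gives P1. The entries of $\B$ are independent Gaussians with variances at least one. By Lemma \ref{anti} and (\ref{vol}), every difference satisfies
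\[
P(\|\B\db\|^2\le\theta Mx)\le p\,(x/\|\db\|_0)^{M/2}.
\]
Taking $x=\|\db\|_0$ shows that P3 fails with probability at most $e^{-\delta\Lambda/4}$.

For short differences, P2 follows from P3. For the others, of which there are at most $e^{2\Lambda}$, take $x=\gamma$. By (\ref{p2}), the total failure probability is at most $e^{2\Lambda}pK^{-M/2}\le e^{-\delta\Lambda/2}$.

If $\nu\ge1$, then $J$ fixed $\nu$-fold independent differences all satisfy $\|\B\db_i\|\le\Delta$ with probability at most $p^J$, again by Lemma \ref{anti}. A union bound over $\bb,\bb_1,\dots,\bb_J$ shows that P4 fails with probability at most $e^{(J+1)\Lambda}p^J\le e^{-\Lambda}$.

For either matrix, P1--P4 thus hold except with probability $2e^{-N}+4e^{-\delta\Lambda/8}$. This is at most $N^{-\epsilon\gamma/40}$ for large $n_0$.

\subsection{The error probability}

Fix a matrix satisfying P1--P4, and fix $\bb\in\mathcal B$. If (\ref{md}) returns $\bb+\db\ne\bb$, then $\|\wb-\B\db\|\le\|\wb\|$. This implies both $\|\B\db\|\le2\|\wb\|$ and $\wb^\top\B\db\ge\|\B\db\|^2/2$. Hence
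\begin{equation}
P(\hat\bb\ne\bb)\le P(\|\wb\|>\tfrac\Delta2)+\sum_{\db\in\mathcal L(\bb)}e^{-\|\B\db\|^2/(8\omega^2)}.\label{split}
\end{equation}
Put
\begin{equation}
\beta=\frac{\theta M}{\omega^2}=\frac{\rho^{\delta/4}M}{C_1K}\ge\frac{2\gamma\rho^{\delta/4}}{C_1\log\rho}\log N.\label{beta}
\end{equation}
By (\ref{tail}), the first term of (\ref{split}) is at most $2^{M/2}e^{-c_0K\beta/16}$. Since $K\beta/M=\rho^{\delta/4}/C_1$, this is at most $e^{-c_0\beta/32}$ for large $n_0$.

In each nonempty cell of P4, choose $\db^*$ minimizing $\|\B\db\|$. By P2, its term in (\ref{split}) is at most $e^{-\gamma\beta/8}$. For any other $\db$ in the cell, $\db-\db^*$ is a short difference. If it has $l$ nonzero entries, then P3 and the choice of $\db^*$ give
\[
\theta Ml\le\|\B(\db-\db^*)\|^2\le4\|\B\db\|^2 .
\]
There are at most $(4N)^l$ such $\db$. None of these bounds depends on $\bb$, so
\[
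P_e\le e^{-c_0\beta/32}+5^{J^2}\Big(e^{-\gamma\beta/8}+\sum_{l\ge1}(4Ne^{-\beta/32})^l\Big).
\]
The constants $c_0$ and $J$ depend only on $\epsilon$ and $\gamma$. By (\ref{beta}), $\beta/\log N$ exceeds any prescribed constant once $n_0$ is large. Hence $P_e\le N^{-\alpha}$. \hfill$\blacksquare$

\section{Proof of (\ref{fano}) and Corollary \ref{cor2}}\label{app4}

We may assume that $\A$ has full row rank, since dependent rows give redundant outputs. Let $\bb$ be uniform on the vectors of $\mathcal B$ with exactly $K$ nonzero entries. There are at least $(2N/K)^K$ of them, and $\mathbb E\bb\bb^\top=(K/N)\I$. Because $\R^2\preceq r_{\max}^2\lambda_{\max}(\G)\G^{-1}$, we have $\mathrm{Cov}(\yb)\preceq(1+\bar\rho)\mathrm{Cov}(\wb)$. The Gaussian maximum-entropy bound gives $I(\bb;\yb)\le\frac M2\log(1+\bar\rho)$, and Fano's inequality gives (\ref{fano}).

Part (a) of Corollary \ref{cor2} follows from Corollary \ref{cor1} and (\ref{fano}), using $M^*\ge1$, $\log(N/K)\ge\gamma\log N$ and $\log(1+\bar\rho)\le(\bar\rho/\rho)\log(1+\rho)$.

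In part (b), $\log(1+\bar\rho)\sim\log\rho$, so (\ref{fano}) gives the lower bound. For the upper bounds, apply Theorem \ref{thm2} with arbitrarily small $\epsilon$. Use (i) when $K=N^{o(1)}$, in which case $\log N\sim\log(N/K)$. Otherwise use (ii), whose denominator equals $\log\rho$ if $\rho\le K$ and is always at least $\frac12\log\rho$. The required values of $M$ are $o(N)$ and tend to infinity, so rounding them up is harmless. \hfill$\blacksquare$

\end{document}
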